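# On the Oracle Complexity of Reducing Discounted Robust MDPs to Robust Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an agent minimizes cost against an adversary who picks transitions from uncertainty sets. Removing the agent's choices leaves a robust Markov chain (RMC). Asadi, Chatterjee, Montaseri and Shafiee solve every $(s,a)$-rectangular RMDP with $n$ states, $m$ actions, compact uncertainty sets and a constant discount factor $\gamma$ using $O(nm)$ calls to an RMC solver.

We study how far this can be improved by deterministic reductions that compute exact values and treat the sets as black boxes. A reduction may submit any RMC assembled from copies of the input sets and from sets of its own. The size of a call is its number of copies, and the solver has a constant discount factor $\beta$. We prove the following.

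- **(a)** A single call needs size $\Omega(n^3m\log(1+m/n))$. Any number of adaptive calls need total size $\Omega(n^2m)$.
- **(b)** If $\beta>\sqrt\gamma$, a single call of size $O(n^3m\log(1+m/n))$ suffices, so the first bound is tight.
- **(c)** If $\beta<\sqrt\gamma$, a single call needs size at least $m^{n-2}$. For $\beta=\gamma$ and calls of size at most $nm$, as in the original reduction, the optimal number of calls lies between $\Omega(n)$ and $O(n\log m)$.

The lower bounds use smooth perturbations of $L_2$ balls. They concern oracle access, not running time on explicitly described sets.

## 1 Introduction

**Robust MDPs and robust Markov chains.** In an RMDP, the agent selects actions to minimize a discounted cost, and an adversary answers each action with a distribution from an uncertainty set [Iye05, NE05]. We use the $(s,a)$-rectangular model, which has one set per state-action pair. An RMC is the case of one action. It is a one-player problem with a convex Bellman operator, whereas the Bellman operator of an RMDP is in general neither convex nor concave.

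**Exact values.** At a constant discount factor, value iteration approximates either problem quickly. For rational polytopes, a good approximation can be rounded to the exact value. General compact sets allow no such rounding, so an exact algorithm needs an exact primitive. An RMC solver is the natural choice, and the cost of reducing to it measures what the second player adds.

**Previous computational results.** Ye [Ye11] proved that policy iteration is strongly polynomial for MDPs at a constant discount factor, and Hansen, Miltersen and Zwick [HMZ13] did the same for turn-based stochastic games. The case of $L_\infty$ uncertainty was settled in [ACG+26].

Asadi, Chatterjee, Montaseri and Shafiee [ACMS26, Theorem 1] then gave a reduction for all compact sets. It makes $O(nm)$ calls to an RMC solver. Half of these calls evaluate a policy. The others use an artificial RMC that contains one rewired copy of every uncertainty set. Once artificial RMCs are allowed, a reduction need not resemble policy iteration, and it is not clear what limits it.

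**Our contributions.** We consider all deterministic black-box reductions of this kind at constant discount factors. First, we prove lower bounds on the number of copies that they use (Theorem 1). Second, we show that one RMC of optimal size determines the exact solution, provided that the solver's discount factor exceeds $\sqrt\gamma$ (Theorem 2). Third, we show that one call needs exponential size below this threshold. We also determine the number of calls in the original setting up to a factor $O(\log m)$ (Theorem 3).

**Technical contributions.** The values of an RMC are convex in its uncertainty sets. An RMC can still represent a minimum, as the difference between a state's value and a common convex offset. However, the total sensitivity of that offset is bounded and is shared by $n$ states. Consequently, a feedback loop can ignore only about a $1/n$ fraction of the actions at a typical state. We turn this fact into an adversary argument. We then match it with a branch-free elimination procedure that ignores such a fraction in every round.

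**Related works.** The closest construction is due to Zhong and Ye [ZY26]. Answering a question of Grand-Clément and Petrik [GP22], they encode $O(nm)$ steps of policy iteration in one linear program when the sets are rational polyhedra. Theorem 2 shares their idea of unrolling an algorithm, but it produces an RMC and uses no description of the sets. Suilen and Pérez [SP26] solve RMDPs with rational polytopes in polynomial time for every discount factor, by approximation and rounding.

Graur, Sidford and Tu [GST26] give deterministic and randomized reductions from exact MDP solving to policy evaluation and approximate solving. Our upper bounds follow this pattern of evaluating, approximating and discarding actions, which builds on [Ye11]. Writing piecewise-linear computations as differences of monotone convex ones is standard for neural networks [ZNL18]. Our adversary is a resisting oracle in the tradition of [NY83]. We know of no earlier lower bound for reductions that may construct their own RMCs.

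## 2 Preliminaries

**Notation.** We write $\Delta(S)$ for the distributions on $S$, $\mathbf 1$ for the all-ones vector, and $x_+=\max\{x,0\}$. Vector inequalities are entrywise, and $\|\cdot\|$ is the maximum norm.

**Robust MDPs.** An RMDP has $n$ states $S$, actions $A=\{1,\dots,m\}$ with $m\ge2$, costs $c\colon S\to\mathbb R$, and nonempty compact sets $\mathcal P(s,a)\subseteq\Delta(S)$. Its discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Put

$$h_{s,a}(x)=\max_{p\in\mathcal P(s,a)}p^\top x,\qquad q_{s,a}(x)=c(s)+\gamma h_{s,a}(x),\qquad(\mathcal Tx)_s=\min_aq_{s,a}(x).$$

**Values and gaps.** A monotone map $F$ with $F(x+b\mathbf 1)=F(x)+\gamma b\mathbf 1$ is a $\gamma$-contraction. Its fixed point $x_F$ satisfies

$$\|x-x_F\|\le H\|F(x)-x\|\quad\text{for all }x.\tag{1}$$

The value vector $v^\star$ is the fixed point of $\mathcal T$. The *gap* of a pair is $g_{s,a}=q_{s,a}(v^\star)-v^\star_s\ge0$. Actions of gap zero give an optimal agent policy, and maximizers in $h_{s,a}(v^\star)$ give an optimal adversary policy [Iye05, NE05].

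**Facts from analysis.** A finite, convex, positively homogeneous function is the support function of a compact convex set. Its subgradients at $x$ are the maximizers of $p^\top x$ over that set [Roc70]. By Rademacher's theorem, a Lipschitz map on an open subset of Euclidean space is differentiable almost everywhere.

## 3 Overview of Results

### 3.1 Oracle Definitions

**Queries.** Fix an oracle discount factor $\beta\in(0,1)$. A *query* is an RMC with a finite state set $U$, real costs $d_u$, and two kinds of states.

- An *explicit state* $u$ has any nonempty compact set $\mathcal K_u\subseteq\Delta(U)$, chosen by the reduction.
- A *copy* $u$ of a pair $(s,a)$ has a wiring $\pi_u\colon S\to U$. Its uncertainty set is $\mathcal P(s,a)$, with each successor $t$ redirected to $\pi_u(t)$.

The value vector $w$ of the query is the unique solution of

$$w_u=d_u+\beta\max_{p\in\mathcal K_u}p^\top w\quad\text{or}\quad w_u=d_u+\beta h_{s,a}(x_u),\tag{2}$$

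respectively. Here $x_u=(w_{\pi_u(t)})_{t\in S}$ is the *input* of the copy. The oracle returns $w$ and a maximizer for each equation. The *size* of a query is its number of copies; explicit states are free.

**Reductions.** A *reduction* is a deterministic procedure that knows $n,m,\gamma,\beta,c$ and learns about the sets only through queries. It may compute without limit. For all compact sets and all valid oracle answers, it must stop and output $v^\star$. Calls and sizes are counted in the worst case. We assume that every query contains a copy, since other queries reveal nothing.

The reduction of [ACMS26] has $\beta=\gamma$ and makes $O(nm)$ calls of size at most $nm$.

### 3.2 Main Results

Asymptotic notation hides constants that depend only on $\gamma$ and $\beta$.

**Theorem 1.** *Fix $\gamma,\beta\in(0,1)$. There is $n_0$ such that the following hold for all $n\ge n_0$ and $m\ge2$.*

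1. *Every reduction that makes one call has size $\Omega(n^3m\log(1+m/n))$.*
2. *Every reduction has total size $\Omega(n^2m)$ over all its calls.*

**Theorem 2.** *Fix $\gamma$ and $\beta>\sqrt\gamma$. There is a reduction that makes one call, of size $O(n^3m\log(1+m/n))$. Its query has polynomially many states, and its explicit sets are polytopes. It obtains $v^\star$ as an affine function of $w$, and it also returns optimal policies for both players.*

**Theorem 3.** *Fix $\gamma,\beta\in(0,1)$.*

1. *Let $\beta<\sqrt\gamma$ and $n\ge3$. A reduction that makes at most $k$ calls, each of size at most $N$, satisfies $k(1+\log_mN)\ge n-1$. In particular, one call needs size at least $m^{n-2}$.*
2. *Let $\beta=\gamma$ or $\beta\ge\sqrt\gamma$. Then $O(n\log m)$ calls of size $nm$, each with $O(nm)$ states, suffice to find $v^\star$ and optimal policies.*

| Oracle discount | Number of calls | Size | Reference |
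|---|---|---|---|
| $\beta=\gamma$ | $O(nm)$ | at most $nm$ per call | [ACMS26] |
| $\beta=\gamma$ | $\Omega(n)$ and $O(n\log m)$ | at most $nm$ per call | Theorems 1, 3 |
| any constant | unrestricted | $\Omega(n^2m)$ in total | Theorem 1 |
| $\beta<\sqrt\gamma$ | one | at least $m^{n-2}$ | Theorem 3 |
| $\beta>\sqrt\gamma$ | one | $\Theta(n^3m\log(1+m/n))$ | Theorems 1, 2 |

*Table 1: Deterministic black-box reductions for compact uncertainty sets.*

**Significance.** In the setting of [ACMS26], the factor $n$ in the number of calls is necessary, while the factor $m$ can be replaced by $\log m$. That reduction is therefore optimal up to a constant factor when $m$ is fixed.

With a larger constant discount factor, all calls merge into one. For $m\le n$, the best such call has size $\Theta(n^2m^2)$, which is the order of the total size bound of the original reduction. In this range, adaptivity saves a factor $m$, up to a logarithm.

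## 4 Overview of Theorem 1: Lower Bounds on the Number of Copies

The full proof is in Appendix A.

**Aligned copies.** A copy reveals its uncertainty set only in the direction of its input. Call it *aligned* if that input is a positive multiple of $v^\star$ plus a constant. If no copy is ever aligned, we can alter the sets near the direction $v^\star$. This changes the value and preserves every answer.

**Sensitivity.** We start with all actions tied and perturb the sets near $v^\star$. A copy that remains aligned must track the resulting change in $v^\star$. Discounting then forces every decision state to have an aligned copy whose scale is comparable to the largest scale.

**Cutting actions.** At some state, the offset of such a copy has relative sensitivity $O(1/n)$. We make an $O(1/n)$ fraction of the tied actions there slightly worse, and always at least one. The value $v^\star$ does not move. By convexity, however, one coordinate of the input moves further than the offset can, so the copy loses its alignment.

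**Counting.** We can afford $\Omega(n^2\log(1+m/n))$ cuts, and we can aim all of them at the copies of one pair. Each pair of a decision state therefore needs that many copies. Spreading the cuts over several calls proves the adaptive bound for $m\le n$. For $m>n$, we instead improve a single action and destroy $\Omega(nm)$ alignments at once.

## 5 Overview of Theorem 2: Reduction to a Single RMC

The full proof is in Appendix B.

**Elimination without branching.** A single query cannot inspect a value and then select a policy. We replace selection by continuous penalties on actions that appear suboptimal. At each state, we distribute $m$ slots among the remaining actions, ignore roughly the worst $1/n$ fraction of the slots, and average the rest. Either the resulting fixed point is $v^\star$, or some state loses an $\Omega(1/n)$ fraction of its remaining actions, and at least one.

**Simulation by an RMC.** We store a number $f$ as a state value $o+\theta f$, with an offset $o$ and a known scale $\theta$. Outside feedback loops, we may shrink $\theta$ freely, which permits subtraction. Inside a loop, the scale must be preserved. Our loop takes two transitions, and ignoring slots costs a further factor close to one. The assumption $\beta^2>\gamma$ pays for both.

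## 6 Overview of Theorem 3: The Role of the Oracle's Discount Factor

The full proof is in Appendix C.

**Below the threshold.** If $\beta^2<\gamma$, an intermediate state loses too much sensitivity. The most sensitive copy must then be wired directly to a copy of an optimal action at every decision state. Thus a query of size $N$ can only try $N$ policies chosen in advance. Fixing the optimal action at $1+\lfloor\log_mN\rfloor$ states rules them all out.

**Fewer calls.** One query of size $nm$ can evaluate $m$ policies. We let them cycle through the remaining actions. Eliminating an action from each of these policies reduces the number of remaining policies by a constant factor.

## 7 Conclusion and Limitations

We have determined the optimal size of a one-call reduction for $\beta>\sqrt\gamma$, and shown that polynomial size is impossible for $\beta<\sqrt\gamma$. The one-call question at $\beta=\sqrt\gamma$ remains open, as do the factor $\log m$ for adaptive reductions and the power of randomization. We have not optimized the dependence on the discount factors.

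The lower bounds rely on the generality of compact sets, so they do not apply under a promise that every set is exactly an $L_p$ ball. The construction uses exponentially small scales and therefore relies on the solver being exact.

## A Proof of Theorem 1: Lower Bounds on the Number of Copies

Throughout the appendices, let

$$R=n^2\ln(1+m/n),\qquad K=\frac{\beta}{1-\beta},\qquad C=\frac{2K^2}{\gamma^2}.$$

Sections A.1 and A.2 need only $n\ge3$, and they are reused in Appendix C.

### A.1 Hard Instances

Let $S=D\cup\{\bot,\top\}$. The states $\bot$ and $\top$ are absorbing under every action, with costs $0$ and $1-\gamma$. We treat their copies as explicit states. The *decision states* in $D$ have cost $(1-\gamma)/2$. Writing $v$ for $v^\star$, we have $v_\bot=0$, $v_\top=1$ and $0\le v\le1$.

Fix any $\eta\in(0,1/4]$ and put $\delta=\eta/(2n)$. Let $\hat p$ give mass $2\delta$ to each decision state and split the rest evenly between $\bot$ and $\top$. The $L_2$ ball of radius $\delta$ around $\hat p$ has support function

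$$h^0(x)=\hat p^\top x+\delta\|x^\circ\|_2,$$

where $x^\circ$ is the projection of $x$ on $\mathbf 1^\perp$. Let $\Sigma$ be the unit sphere of $\mathbf 1^\perp$.

Let $\mathcal F$ consist of the functions that are $C^2$ on nonconstant vectors and satisfy $f(\theta x+\alpha\mathbf 1)=\theta f(x)$ for all $\theta\ge0$ and $\alpha\in\mathbb R$. Call $h^0+f$ *admissible* if $f\in\mathcal F$ and both $\|\nabla f\|_2$ and $\|\nabla^2f\|_2$ are less than $\delta$ on $\Sigma$.

**Lemma 1.** *An admissible function is the support function of a compact convex subset of $\Delta(S)$ that contains $\hat p$. Every $p$ in this set has $p_\bot,p_\top\ge(1-\eta)/2$.*

*Proof.* Consider $\bar f=\delta\|\cdot\|_2+f$ on $\mathbf 1^\perp$. At $x\in\Sigma$, its Hessian annihilates $x$ by homogeneity and is positive on the orthogonal complement of $x$. So $\bar f$ is convex along lines that miss the origin, and by continuity along all lines.

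Since $f(x)=\nabla f(x)^\top x$, we have $0\le\bar f\le2\delta\|\cdot\|_2$. Hence $\bar f$ supports a subset of $\mathbf 1^\perp$ that contains $0$ and lies within distance $2\delta$ of it. After translation by $\hat p$, the decision coordinates are nonnegative, and the other two are at least $1/2-n\delta$. ∎

Let the *tie set* $B_s$ be the set of actions of gap zero at $s\in D$. An instance is *regular* if all $h_{s,a}$ with $s\in D$ are admissible and the actions in each $B_s$ share one function $h_s$. The *initial instance* uses $h^0$ everywhere, so it is regular with $B_s=A$.

A vector $x$ is *aligned* with *scale* $\theta$ if $x=\alpha\mathbf 1+\theta v$ for some $\alpha$ and some $\theta>0$. It is *off* if it is neither aligned nor constant. A vector fails to be off exactly when $x_\top\ge x_\bot$ and

$$x_t=(1-v_t)x_\bot+v_tx_\top\qquad\text{for all }t\in S.\tag{3}$$

Thus being off is an open condition on $(x,v)$. We apply the same terms to a copy according to its input, and write $\theta_u$ for the scale of an aligned copy $u$.

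**Perturbations.** A *bump* is a nonnegative $\psi\in\mathcal F$ with $\psi(v)=1$. Given finitely many off vectors, some bump vanishes near all of them. To obtain it, extend a smooth function on $\Sigma$ supported in a small cap around the direction of $v^\circ$.

Let $z\in\mathbb R^{D\times A}$ be supported on the tie sets. Replace $h_{s,a}$ by $h_{s,a}+z_{s,a}\psi$, which is admissible for small $z$. Denote the new values of the instance and of a query by $v^z$ and $w^z$. They are bounded fixed points of monotone contractions, and $\psi\ge0$. Hence they are Lipschitz and nondecreasing in $z$.

We use three perturbations. Each is taken sufficiently small and preserves regularity.

- A *shift* by $y\in\mathbb R^D$ sets $z_{s,a}=y_s$ for $a\in B_s$. We identify $y$ with this $z$. The tie sets stay the same. If $y\ne0$, the old $v$ is no longer a fixed point.
- A *cut* of $Z\subsetneq B_s$ sets $z_{s,a}=\varepsilon>0$ for $a\in Z$, and $z=0$ elsewhere. It leaves $v$ unchanged and removes $Z$ from $B_s$.
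- A *drop* at $(s,a)$ with $a\in B_s$ sets $z=-\varepsilon e_{s,a}$. It changes $B_s$ to $\{a\}$ and leaves the other tie sets unchanged.

**Answering queries.** At a copy with nonconstant input, the only maximizer is $\nabla h_{s,a}(x_u)$. At a copy with constant input, we always return $\hat p$.

Let $X$ be a finite set of off vectors. An *$X$-extension* is a regular instance whose support functions agree with the current ones near $X$, and for which $X$ is still off. This relation is transitive. A small perturbation whose bump vanishes near $X$ gives an $X$-extension. It also keeps the off copies of a given query off.

Suppose that all inputs in the answered queries are constant or belong to $X$. Then the answers remain valid for every $X$-extension. The reduction cannot stop in this situation, because a small shift changes $v$.

### A.2 First-Order Analysis

Fix a query, a regular instance, and a bump that vanishes at the off inputs. Let $P$ be a transition matrix formed by maximizers in (2). Call a copy of $(s,a)$ *active* if it is aligned and $a\in B_s$. Set $b(z)_u=\theta_uz_{s,a}$ for such a copy, and $b(z)_u=0$ for all other states. Define

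$$Gz=\beta(\mathbb I-\beta P)^{-1}b(z).$$

The map $G$ is linear and nonnegative, and $\|Gz\|\le K\|b(z)\|$.

**Lemma 2.** *As $z\to0$,*

$$w^z-w\ge Gz-O(\|z\|^2)\mathbf 1.\tag{4}$$

*Proof.* Each unperturbed maximum in (2), evaluated at $w^z$, is at least its old value plus $P_u(w^z-w)$. A copy of $(s,a)$ gains the additional term $\beta z_{s,a}\psi(x^z_u)$. The bump is Lipschitz, so $\psi(x_u^z)=\psi(x_u)+O(\|z\|)$. Moreover, $\psi(x_u)$ equals $\theta_u$ for an aligned copy and $0$ for any other copy. Therefore

$$(\mathbb I-\beta P)(w^z-w)\ge\beta b(z)-O(\|z\|^2)\mathbf 1.$$

Multiply by the nonnegative matrix $(\mathbb I-\beta P)^{-1}$. ∎

**Lemma 3.** *Fix a query, a regular instance and a finite off set $X$. There is an $X$-extension with the same tie sets, in which every off copy is still off, with the following property. For some bump that vanishes near $X$ and near all off inputs:*

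- *$v^y$ and $w^y$ are differentiable in the shift $y$ at $0$;*
- *every aligned copy stays aligned under all small shifts.*

*Proof.* Among the $X$-extensions with the same tie sets that keep the off copies off, choose one with the most off copies. Take a bump $\psi$ that vanishes near $X$ and near the off inputs of this extension.

For $y$ in a small open box around $0$, the shifted instance is again such an extension. The off copies stay off, their inputs stay in the interior of the zero set of $\psi$, and $\psi(v^y)>0$. By maximality, no further copy is off anywhere in the box.

By Rademacher's theorem, $v^y$ and $w^y$ are differentiable at some $y_0$ in the box. Move to that instance and divide $\psi$ by $\psi(v^{y_0})$. Under small shifts, an aligned copy stays nonconstant and cannot become off. ∎

We call such an instance, with its bump, *stable*. Write $\partial_y$ for the derivative along the shift $y$, and $\partial_s$ when $y=e_s$. Applying (4) along both $y$ and $-y$ gives

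$$\partial_yw=Gy=\beta P\,\partial_yw+\beta b(y).\tag{5}$$

Put $p_t=\nabla h_t(v)$. Differentiating the Bellman equation of the RMDP gives

$$\partial_yv_t=\gamma\,(y_t+p_t^\top\partial_yv)\qquad(t\in D),\tag{6}$$

while $\partial_yv_\bot=\partial_yv_\top=0$. Differentiating (3) for an aligned copy $u$ gives

$$\partial_yx_{u,t}=\theta_u\partial_yv_t+(1-v_t)\partial_yx_{u,\bot}+v_t\partial_yx_{u,\top}\qquad(t\in S).\tag{7}$$

All these derivatives are nonnegative for $y\ge0$. In particular,

$$\partial_sx_{u,s}\ge\gamma\theta_u\qquad(s\in D).\tag{8}$$

### A.3 Removing Alignment by Cuts

For the rest of Appendix A, assume $n\ge\max\{12,4C+1\}$. Let $W=\{s\in D:|B_s|\ge2\}$.

**Lemma 4.** *Suppose that a stable instance has an aligned copy and that $|W|\ge n/2$. For every $s_0\in D$, some active copy of a pair $(s_0,a)$ can be turned off by cutting $r=\lfloor2C|B_s|/n\rfloor+1$ actions at one state $s\in W$.*

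*Proof.* Let $\theta_{\max}$ be the largest scale of an aligned copy. By (8) and (5),

$$\gamma\theta_{\max}\le\|\partial_{s_0}w\|\le K\|b(e_{s_0})\|.$$

Hence some active copy $u$ of a pair $(s_0,a)$ has $\theta_u\ge\gamma\theta_{\max}/K$.

Define $\kappa_s=(1-v_s)\partial_sx_{u,\bot}+v_s\partial_sx_{u,\top}\ge0$. Then

$$\sum_{s\in D}\kappa_s\le\partial_{\mathbf 1}x_{u,\bot}+\partial_{\mathbf 1}x_{u,\top}\le2K\theta_{\max}\le C\gamma\theta_u.$$

Choose $s\in W$ with $\kappa_s\le2C\gamma\theta_u/n$. Since $n>4C$, we have $r<|B_s|/2+1\le|B_s|$, so a cut of $r$ actions is allowed.

The numbers $(Ge_{s,a})_{\pi_u(s)}$ for $a\in B_s$ sum to $\partial_sx_{u,s}\ge\gamma\theta_u$. Cut the $r$ actions with the largest numbers. By (4),

$$x^z_{u,s}-x_{u,s}\ge\varepsilon\,\frac{r}{|B_s|}\,\gamma\theta_u-O(\varepsilon^2).$$

The cut is entrywise at most the shift $\varepsilon e_s$. By monotonicity, the quantity $(1-v_s)x_{u,\bot}+v_sx_{u,\top}$ therefore grows by at most $\varepsilon\kappa_s+o(\varepsilon)$.

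We have $r\gamma\theta_u/|B_s|>\kappa_s$, and the cut leaves $v$ unchanged. So (3) fails for $x_u^z$ at coordinate $s$ when $\varepsilon$ is small. ∎

We pay for cuts with the potential

$$\Psi=\sum_{s\in D}\ln\frac{|B_s|+n}{1+n}.$$

Put $\omega=\ln\frac{m+n}{1+n}$. Then $\Psi\le|W|\omega$.

**Lemma 5.** *Fix a regular instance, a finite off set $X$ and a state $s_0\in D$. Suppose that a query has $k$ copies of pairs $(s_0,a)$ with $a\in B_{s_0}$, and that*

$$\Psi-k(4C+2)/n\ge n\omega/2.$$

*Then some $X$-extension has no aligned copy in this query and has potential at least $\Psi-k(4C+2)/n$.*

*Proof.* Pass to a stable instance by Lemma 3. If it has an aligned copy, apply Lemma 4 and repeat. Off copies stay off and tie sets only shrink. Each cut turns one of the $k$ copies off, so there are at most $k$ cuts.

For a cut at a state with $|B_s|=j$, we have $r\le(2C+1)(j+n)/n$ and $j-r+n\ge(j+n)/2$. The potential falls by at most $r/(j-r+n)\le(4C+2)/n$. It therefore stays at least $n\omega/2$, which guarantees $|W|\ge n/2$ at every step. ∎

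Set $J=R/(48C+24)$. Since $(m-1)/(n+1)\ge m/(3n)$, concavity gives $\omega\ge\frac13\ln(1+m/n)$. Thus $J(4C+2)/n\le n\omega/4$. As $n\ge12$, an initial potential of at least $(n-3)\omega$ pays for $J$ cuts.

*Proof of Theorem 1, item 1.* The costs are fixed, so the single query is fixed. Suppose that a pair $(s_0,a_0)\in D\times A$ has at most $J$ copies. In the initial instance, cut all other actions at $s_0$. The potential is now $(n-3)\omega$.

Lemma 5 with $X=\emptyset$ gives an instance with no aligned copy, on which the reduction cannot stop after this query. Hence the size exceeds $(n-2)mJ=\Omega(nmR)$. ∎

*Proof of Theorem 1, item 2, for $m\le n$.* Suppose that the total size is always at most $(n-2)J$. Start with the initial instance and $X=\emptyset$. For a query of size $N$, choose a decision state $s_0$ whose pairs have at most $N/(n-2)$ copies in total. Apply Lemma 5, answer the query, and add its off inputs to $X$.

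Each partial execution is valid for the current instance, so the size bound applies to it. The numbers $k$ in Lemma 5 therefore sum to at most $J$, and the lemma applies to every query. The reduction can never stop, a contradiction. Finally, $(n-2)J=\Omega(n^2m)$, because $R\ge nm/2$ for $m\le n$. ∎

### A.4 Removing Alignment by Drops

Now let $m>n$. Our assumption on $n$ implies $m\ge4K/\gamma$. We start from the initial instance and use only drops, so $B_s=A$ for every $s\in W$. Call the pairs in $W\times A$ *live*. After a drop at $(s,a)$ we have $v^z\le v$, and hence

$$v_s^z=c(s)+\gamma h_s(v^z)-\gamma\varepsilon\psi(v^z)\le v_s-\gamma\varepsilon+o(\varepsilon).\tag{9}$$

**Lemma 6.** *Suppose that $W\ne\emptyset$ and that every live pair has an aligned copy in a query. For any bump that vanishes at the off inputs, some drop at a live pair turns at least $|W|m/4$ aligned copies off.*

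*Proof.* Consider an aligned copy $u$ and a drop at $(s,a)$. By $w^z\le w$ and (9),

$$(1-v^z_s)x^z_{u,\bot}+v^z_sx^z_{u,\top}\le x_{u,s}-\varepsilon\gamma\theta_u+o(\varepsilon).$$

By (4), $x^z_{u,s}\ge x_{u,s}-\varepsilon(Ge_{s,a})_{\pi_u(s)}-O(\varepsilon^2)$. So the drop turns $u$ off unless

$$(Ge_{s,a})_{\pi_u(s)}\ge\gamma\theta_u.\tag{10}$$

Let $M=|W|m$. For each live pair, select an aligned copy of largest scale, and sort the pairs by this scale. Let $\mathcal L$ be the lowest $\lceil M/2\rceil$ pairs. Let $\mathcal U$ be the selected copies of the highest $\lceil M/2\rceil$ pairs.

Fix $u\in\mathcal U$. Every aligned copy of a pair in $\mathcal L$ has scale at most $\theta_u$. Hence, for each $s\in W$,

$$\sum_{a:(s,a)\in\mathcal L}(Ge_{s,a})_{\pi_u(s)}\le K\theta_u.$$

At most $|W|K/\gamma\le M/4\le|\mathcal L|/2$ pairs of $\mathcal L$ therefore satisfy (10). By averaging, a drop at some pair of $\mathcal L$ turns at least half of $\mathcal U$ off. ∎

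*Proof of Theorem 1, item 2, for $m>n$.* Call a live pair *fresh* if none of its copies in the answered queries has an aligned input. We always choose bumps that vanish near the off inputs of the answered queries and of the current query.

A drop at a fresh pair preserves all earlier answers. It changes $v$, so earlier aligned inputs become off, and earlier off inputs stay off. All remaining live pairs are then fresh. In particular, the reduction cannot stop while a fresh pair exists.

We keep a fresh pair as follows. If some fresh pair has no aligned copy in the new query, we answer it. Otherwise we call the query *critical*. We then make one drop at a fresh pair, apply Lemma 6 for as long as every live pair has an aligned copy, and answer.

Suppose that the total size is always at most $N=n^2m/48$. Consider the first $\lfloor n/4\rfloor+1$ drops, if there are that many. Before each of them, $|W|\ge n/2$. We count them in two groups.

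- A drop from Lemma 6 turns at least $nm/8$ copies of the current query off permanently. There are at most $8N/(nm)$ such drops.
- Every other drop opens a critical query. Consider the queries from the previous critical one, or from the start, up to and including this one. They contain a copy of every live pair, so their total size is at least $nm/2$. Each query lies in at most two such ranges. There are thus at most $4N/(nm)$ such drops.

The total is at most $12N/(nm)=n/4$, so that many drops do not occur. Hence $W$ stays nonempty and a fresh pair survives every answer. The reduction can never stop, a contradiction. ∎

## B Proof of Theorem 2: Reduction to a Single RMC

### B.1 Estimating the Gaps

In this appendix, $v$ denotes an estimate of $v^\star$. Put

$$\rho(v)=2H\|\mathcal Tv-v\|,\qquad\hat g_{s,a}(v)=q_{s,a}(v)-(\mathcal Tv)_s.$$

Note that $\rho(v)=0$ exactly when $v=v^\star$. Let $L$ be the least integer with $256H^2\gamma^L\le1$.

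**Lemma 7.** *We have $|\hat g_{s,a}(v)-g_{s,a}|\le\rho(v)$. Moreover, if $\|x-v^\star\|\le H\varepsilon$, then $\rho(\mathcal T^Lx)\le\varepsilon/64$.*

*Proof.* The first difference is at most $2\gamma\|v-v^\star\|$, which is at most $\rho(v)$ by (1). Also $\rho(v)\le4H\|v-v^\star\|$ for every $v$. Hence $\rho(\mathcal T^Lx)\le4H^2\gamma^L\varepsilon$. ∎

### B.2 Elimination without Branching

Fix $\mu\in(0,1/2]$ with $\gamma(1+2\mu)<\beta^2$, and let $\ell=\lfloor\mu m/n\rfloor$.

> **Algorithm 1: One round, with input $v$.**
>
> 1. Compute $\rho=\rho(v)$ and $\hat g=\hat g(v)$.
> 2. For each $s$, lay closed intervals $I_{s,1},\dots,I_{s,m}$ end to end from $0$, with lengths $|I_{s,a}|=\min\{\rho,(3\rho-\hat g_{s,a})_+\}$.
> 3. For each slot $i=1,\dots,m$, place the mark $\tau_{s,i}=\frac im\sum_a|I_{s,a}|$ and set
> $$\lambda_{s,i,a}=2(\hat g_{s,a}-3\rho)_++8\operatorname{dist}(\tau_{s,i},I_{s,a}).$$
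> 4. Define $z_{s,i}(x)=\max_a\{q_{s,a}(x)-\lambda_{s,i,a}\}$. Let $\Phi(x)_s$ be the average of the $m-\ell$ smallest of $z_{s,1}(x),\dots,z_{s,m}(x)$.
> 5. Find the fixed point $x$ of $\Phi$ and return $\mathcal T^Lx$.

The map $\Phi$ is monotone and satisfies $\Phi(x+b\mathbf 1)=\Phi(x)+\gamma b\mathbf 1$, so (1) applies to it.

**Lemma 8.** *From any start, $\lfloor9R/\mu\rfloor+1$ rounds return $v^\star$.*

*Proof.* Consider one round and put $\zeta_{s,i}=\max_a\{g_{s,a}-\lambda_{s,i,a}\}$. Then $\Phi(v^\star)_s-v^\star_s$ is the average of the $m-\ell$ smallest numbers $\zeta_{s,i}$.

*Step 1: The error of a slot.* If $g_{s,a}\ge8\rho$, Lemma 7 gives $\lambda_{s,i,a}\ge2(g_{s,a}-4\rho)\ge g_{s,a}$. Using also the distance term, we get

$$g_{s,a}>\lambda_{s,i,a}\quad\Longrightarrow\quad g_{s,a}<8\rho\ \text{ and }\ \operatorname{dist}(\tau_{s,i},I_{s,a})<\rho.\tag{11}$$

If $\rho=0$, then $\lambda_{s,i,a}=2g_{s,a}$. All $\zeta_{s,i}$ vanish, and the round returns $v^\star$.

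Let $\rho>0$. Every action with $g_{s,a}\le\rho$ has an interval of length $\rho$, and each state has such an action. Each mark therefore lies in an interval of positive length, whose action has penalty zero in that slot. Together with (11), this gives $0\le\zeta_{s,i}\le8\rho$.

Set $\varepsilon=\|\Phi(v^\star)-v^\star\|\le8\rho$. By (1) and Lemma 7, the next value of $\rho$ satisfies $\rho'\le\varepsilon/64\le\rho/8$.

*Step 2: The actions removed in a round.* Assume $\rho'>0$, so that $\varepsilon>0$. Define the remaining actions by $A_s=\{a:g_{s,a}<8\rho\}$. These sets are nonempty and can only shrink when $\rho$ is replaced by $\rho'$.

Choose a state $s$ that attains $\varepsilon$, and let $Z=\{a\in A_s:g_{s,a}\ge\varepsilon/8\}$. All of $Z$ leaves $A_s$, because $\varepsilon/8\ge8\rho'$. Put $k=|A_s\setminus Z|\ge1$. These $k$ actions have gap below $\varepsilon/8\le\rho$, so consecutive marks at $s$ are at least $k\rho/m$ apart.

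At least $\ell+1$ slots have $\zeta_{s,i}\ge\varepsilon$. By (11), each of their marks is within distance $\rho$ of an interval $I_{s,a}$ with $a\in Z$. One interval accounts for at most $3m/k+1\le4m/k$ marks. Since $\ell+1>\mu m/n$,

$$|Z|\ge\max\Big\{1,\frac{\mu k}{4n}\Big\}\ge\frac{\mu}{8n}(k+n).$$

*Step 3: Counting rounds.* The potential $\sum_s\ln(|A_s|+n)$ thus falls by at least $\ln(1+\mu/(8n))\ge\mu/(9n)$. Its range has length at most $R/n$. So at most $9R/\mu$ rounds end with $\rho'>0$. ∎

### B.3 Simulation by an RMC

We build the query in stages, starting from one absorbing state of cost zero. New states are never reachable from old ones, so old values do not change.

A number that depends on the input sets is *readable* if it is an affine function of $w$ whose coefficients do not depend on those sets. Affine combinations of readable numbers are readable.

A *mean* is a maximum of finitely many convex combinations of its arguments. Means are closed under composition, and they satisfy $\varphi(o\mathbf 1+\theta x)=o+\theta\varphi(x)$ for $\theta\ge0$. Each mean is the support function of a polytope of distributions, so one explicit state can implement it.

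**Lemma 9.** *Let $f_1,\dots,f_k$ be readable.*

1. *We can add explicit states $u_0,\dots,u_k$ with $w_{u_i}=w_{u_0}+\theta f_i$ for $i\ge1$, where $\theta>0$ is known.*
2. *One further state makes a mean of the $f_i$ readable. If the $f_i$ are indexed by $S$, one copy of $(s,a)$ makes $h_{s,a}(f)$ readable.*

*Proof.* Let $U$ be the current state set. Put $f_0=0$ and write $f_i=b_i+\sum_{u\in U}\alpha_{i,u}w_u$. Let $M$ be the least positive integer that bounds all $|\alpha_{i,u}|$, and set $\theta=\beta/(2M|U|)$.

Give $u_i$ the cost $\theta b_i$. Let it move to each $u\in U$ with probability $(M+\alpha_{i,u})/(2M|U|)$, and send the remaining mass to the zero state. This proves item 1.

For item 2, add a state of cost zero that applies $\varphi$ to $u_1,\dots,u_k$, where $\varphi$ is the mean or $h_{s,a}$. Its value is $\beta(w_{u_0}+\theta\varphi(f))$, so $\varphi(f)$ is readable. ∎

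Maxima, minima, positive parts, norms and distances to intervals are therefore all available. It remains to implement the fixed point.

**Lemma 10.** *If the penalties $\lambda_{s,i,a}$ are readable, then two further copies of each pair, together with explicit states, make the fixed point $x$ of $\Phi$ readable.*

*Proof.* For an array $z$, let $\operatorname{top}_s(z)$ be the sum of the $\ell$ largest entries $z_{s,i}$. The function

$$\varphi_s(z)=\frac{\sum_iz_{s,i}+\sum_{t\ne s}\operatorname{top}_t(z)}{m+(n-1)\ell}$$

is a mean. Put

$$\Lambda=\frac{m+(n-1)\ell}{m-\ell}\le1+2\mu,\qquad\Gamma=\frac{\sum_t\operatorname{top}_t(z(x))}{m-\ell}.$$

Since $\Phi(x)=x$, we have $\varphi_s(z(x))=(x_s+\Gamma)/\Lambda$. The term $\Gamma$ is the same for all states.

By Lemma 9, add states $\mathsf E_{s,i,a}$ with values $o+\theta(c(s)-\lambda_{s,i,a})$ for a common offset $o$. Set

$$\alpha=\gamma\Lambda/\beta^2\in(0,1),\qquad\xi=(1-\alpha)\theta,\qquad\theta'=\beta\xi/\Lambda,$$

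so that $\alpha\beta\theta'=\gamma\xi$. Add the following states, all of cost zero:

- a copy $\mathsf Y_{s,a}$ of each pair, with wiring $t\mapsto\mathsf X_t$;
- for each $s$, an explicit state $\mathsf X_s$ whose mean applies $\varphi_s$ to the array with entries
$$\max_a\big\{\alpha\,w(\mathsf Y_{t,a})+(1-\alpha)\,w(\mathsf E_{t,i,a})\big\}.$$

Define $o'$ and $o''$ by the equations $o''=\alpha\beta o'+(1-\alpha)o$ and $o'=\beta o''+\theta'\Gamma$. They have a solution because $\alpha\beta^2<1$. We claim that

$$w(\mathsf X_s)=o'+\theta'x_s,\qquad w(\mathsf Y_{s,a})=\beta o'+\beta\theta'h_{s,a}(x).$$

These numbers satisfy (2) at each $\mathsf Y_{s,a}$. They make the array entries equal to $o''+\xi z_{t,i}(x)$. The right side of (2) at $\mathsf X_s$ is then

$$\beta\big(o''+\xi(x_s+\Gamma)/\Lambda\big)=o'+\theta'x_s.$$

The claim follows because (2) has a unique solution.

Hence $\tilde x=x+(o'/\theta')\mathbf 1$ is readable. By Lemma 9, one more copy of each pair makes $\Phi(\tilde x)$ readable. Finally, $x=(\Phi(\tilde x)-\gamma\tilde x)/(1-\gamma)$. ∎

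*Proof of Theorem 2.* Start from $v=0$. By Lemmas 9 and 10, one round needs $L+3$ copies of each pair and polynomially many explicit states. By Lemma 8, $v^\star$ is readable after $O(R)$ rounds.

A last copy of each pair makes $h_{s,a}(v^\star)$ readable, and the oracle returns a maximizer for it. This yields both optimal policies. The size is $O(nmR)$. ∎

**Remark ($L_p$ inputs).** If $\beta^4>\gamma$, an RMDP with $L_p$ balls reduces to a single RMC with $L_p$ balls, of size $O(n^2m^2)$. To see this, take $\ell=0$. Step 2 of Lemma 8 still removes an action in each round, so $nm$ rounds suffice. In Lemma 10, use separate states for the mixture, the maximum and the average, with $\alpha=\gamma/\beta^4$, $\theta'=\beta^3\xi$ and $o'=\beta^3o''$. Every explicit set is then a point or the full simplex on its successors, that is, an $L_p$ ball of radius $0$ or $2$. All wirings are injective, so the copies are $L_p$ balls as well.

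## C Proof of Theorem 3: The Role of the Oracle's Discount Factor

### C.1 Queries below the Threshold

Let $\beta^2<\gamma$. We use the instances and notation of Appendix A. Choose $\eta$ so small that $\chi=(1-2\eta)/(1+2\eta)$ satisfies $\chi^2\gamma>\beta^2$.

A copy $j$ *spells* the policy $\sigma\colon D\to A$ if $\pi_j(s)$ is a copy of $(s,\sigma(s))$ for every $s\in D$. This depends only on the query. A query of size $N$ spells at most $N$ policies.

**Lemma 11.** *If a stable instance has an aligned copy, then the query spells a policy in $\prod_{s\in D}B_s$.*

*Proof.* Let $t\in D$. By Lemma 1, $p_t$ gives mass at most $\eta$ to $D$. Both $p_t^\top v$ and $v_t=(1-\gamma)/2+\gamma p_t^\top v$ lie within $\eta/2$ of $1/2$.

Let $y\in[\gamma,1]^D$. Equation (6) gives $\|\partial_yv\|\le\gamma(1+\eta\|\partial_yv\|)$, so $\|\partial_yv\|\le2\gamma$. Therefore $0\le p_t^\top\partial_yv\le2\eta y_t$.

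For an aligned copy $u$, put $\kappa_u(y)=\frac12(\partial_yx_{u,\bot}+\partial_yx_{u,\top})$. This is linear and nondecreasing in $y$. Write $a\simeq b$ for $(1-2\eta)b\le a\le(1+2\eta)b$. By (6) and (7),

$$\partial_yx_{u,t}\simeq\gamma\theta_uy_t+\kappa_u(y).\tag{12}$$

If $u$ is an active copy of a pair at state $t$, its maximizer is $p_t$. By (5) and (7),

$$\partial_yw_u=\beta\big(p_t^\top\partial_yx_u+\theta_uy_t\big)\simeq\beta\big(\theta_uy_t+\kappa_u(y)\big).\tag{13}$$

Let $E=\max_u\partial_{\mathbf 1}w_u$, which is positive by (8). By (5), a state $u$ that is not active has $\partial_yw_u\le\beta E$. The maximum is thus attained at an active copy $j$.

Fix $s\in D$ and put $u=\pi_j(s)$. Take $y_s=1$ and $y_t=\gamma$ for $t\ne s$. Apply (12) to $j$ with direction $y$, and then (13) to $j$ with direction $\mathbf 1$. This gives

$$\partial_yw_u\ge(1-2\eta)\gamma\big(\theta_j+\kappa_j(\mathbf 1)\big)\ge\frac{\chi\gamma}{\beta}E>\frac{\beta}{\chi}E.$$

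In particular, $u$ is active. If it were a copy of a pair at a state $t\ne s$, then (13) and (12) would give

$$\partial_yw_u\le(1+2\eta)\beta\big(\gamma\theta_u+\kappa_u(\mathbf 1)\big)\le\frac\beta\chi\,\partial_{\mathbf 1}x_{u,t}\le\frac\beta\chi E,$$

a contradiction. So $\pi_j(s)$ is a copy of a pair $(s,a)$ with $a\in B_s$, for every $s\in D$. ∎

*Proof of Theorem 3, item 1.* Put $r=1+\lfloor\log_mN\rfloor$ and suppose that $kr\le n-2$. Start with the initial instance and $X=\emptyset$.

Given a query, list the policies that it spells. Take a decision state that has not yet been cut. Keep the action used least often there by the listed policies, cut all the others, and delete the policies that use them. This shrinks the list by a factor of at least $m$. After $r$ states, the list is empty. All these cuts use bumps that vanish near $X$.

Now pass to a stable instance by Lemma 3. By Lemma 11, no copy is aligned. Answer the query and add its off inputs to $X$.

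There are enough decision states to do this for all $k$ queries, so the reduction cannot stop within $k$ calls. Hence $kr\ge n-1$. ∎

### C.2 Reduction with $O(n\log m)$ Calls

*Proof of Theorem 3, item 2.* First let $\beta=\gamma$. As in [ACMS26], one call computes all $q_{s,a}(x)$, with maximizers, for a known vector $x$. It wires one copy of each pair to absorbing states of costs $(1-\gamma)x_t$.

Maintain sets $A_s$ that contain all actions of gap zero, starting from $A_s=A$. A round has three steps.

1. Form policies $\sigma_1,\dots,\sigma_m$ by cycling through $A_s$ at every state $s$. Evaluate them in one call, using the disjoint union of their RMCs.
2. Let $x$ be the entrywise minimum of their value vectors. Compute $v=\mathcal T^Lx$, $\rho(v)$ and $\hat g(v)$ with $L+1$ calls.
3. If $\rho(v)=0$, stop. Otherwise delete every action with $\hat g_{s,a}(v)>\rho(v)$.

By Lemma 7, no action of gap zero is deleted. On stopping, we have $v=v^\star$, and the last call supplies both optimal policies.

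Consider a round that does not stop, and put $\varepsilon=\min_i\max_sg_{s,\sigma_i(s)}$. Every policy has value at least $v^\star$. Applying (1) to the evaluation operator of a policy that attains $\varepsilon$ gives $\|x-v^\star\|\le H\varepsilon$. Thus $0<\rho(v)\le\varepsilon/64$, and all actions of gap at least $\varepsilon$ are deleted. In particular, each $\sigma_i$ loses an action.

An action of $A_s$ occurs in at most $\lceil m/|A_s|\rceil\le2m/|A_s|$ of the policies. If $Z_s\subseteq A_s$ is the deleted set, it follows that $\sum_s|Z_s|/|A_s|\ge1/2$. So $\sum_s\ln|A_s|$ falls by at least $1/2$. There are therefore at most $2n\ln m+1$ rounds, each with $L+2$ calls of size $nm$.

For $\beta\ge\sqrt\gamma$, route every transition into a state $u$ through a new explicit state of cost zero. That state moves to $u$ with probability $\gamma/\beta^2$, and otherwise to an absorbing state of cost zero. Its value is $(\gamma/\beta)w_u$, so the original states satisfy (2) with discount factor $\gamma$. The same reduction then applies. ∎
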